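# Team Learning of Indexed Families in Arbitrary Hypothesis Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

An $m$-out-of-$n$ team consists of $n$ computable learners, at least $m$ of which must identify the target language in the limit from positive data. Jain and Sharma showed that such teams can learn more indexed families of computable languages with r.e. grammars than with uniformly decidable hypotheses. This paper determines how much can be gained from still richer hypothesis spaces.

Call a class of hypothesis spaces *sufficient* if replacing it by the class of all spaces lets $m$-out-of-$n$ teams learn no further indexed family. The lowest sufficient classes in the arithmetical hierarchy are:

(a) $\Delta_1$, if $m/n>2/3$;

(b) $\Pi_2$, if $4/7<m/n\le 2/3$;

(c) $\Delta_3$, if $1/2<m/n\le 4/7$;

(d) $\Sigma_3$ and $\Pi_3$, if $m/n\le 1/2$.

For each fixed $m$ and $n$, we find all inclusions between the learning powers of the arithmetical classes. We also characterize the oracles $X$ for which $X$-decidable spaces are sufficient. The condition is $X\ge_T\emptyset''$ when $1/2<m/n\le 2/3$, and that $X$ has PA degree over $\emptyset''$ when $m/n\le 1/2$.

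## 1 Introduction

A learning machine emits numbers, and a hypothesis space says which languages these numbers denote. An indexed family comes with a decision procedure for each of its members, so there seems to be little reason to use any other names. For a single machine learning in the limit, other names indeed add nothing. Jain and Sharma [10] discovered that teams behave differently. Some indexed family is learnable by two out of three machines that conjecture r.e. grammars, but by no majority team with a uniformly decidable hypothesis space.

An informal example explains the effect. A machine may settle on a name meaning "the language $A$, unless a certain event occurs, in which case a subset $B$ of $A$ determined by that event." If the event occurs, a solitary learner must be right on both $A$ and $B$, so this name does not help it. A team member can afford to be wrong on $A$, because its colleagues may take care of $A$. A richer hypothesis space lets the meaning of a name depend on more complicated events.

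The present paper asks how far this advantage extends. We consider three questions about learning indexed families from positive data.

(1) Can teams gain from hypothesis spaces beyond the r.e. grammars, and does the gain ever stop?

(2) Can additional machines compensate for a poorer hypothesis space?

(3) How hard must membership in the hypotheses be if nothing is to be lost?

The gain continues past the r.e. grammars at every success ratio up to $2/3$. It stops by the third level of the arithmetical hierarchy, even when spaces with no effective description are allowed. The exact stopping point changes at the ratios $2/3$, $4/7$ and $1/2$. For Question (2), we give five pairs of levels at which two machines using one level learn a family that no finite team using the other can learn. Question (3) receives an exact answer in terms of Turing degrees. Throughout, the machines themselves have no oracle.

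Section 2 gives the definitions and Section 3 reviews earlier work. Section 4 treats Questions (1) and (2), and Section 5 treats Question (3). The proofs are collected in the Appendix.

## 2 Learning by a team in a hypothesis space

Let $N=\{0,1,2,\ldots\}$. An *indexed family* is a class $\{L_0,L_1,\ldots\}$ of nonempty subsets of $N$ for which "$x\in L_i$" is decidable in $i$ and $x$. A *text* for $L$ is an infinite sequence whose range is $L$. A *machine* is a total computable map from finite sequences to $N$. We write $K$ for the halting set, $K'$ for its jump, and $\subset$ for proper inclusion.

**Definition 1** A *hypothesis space* is any sequence $\mathcal H=H_0,H_1,\ldots$ of subsets of $N$. It belongs to a class $\Gamma$ just in case $\{\langle e,x\rangle\mid x\in H_e\}$ does.

We take $\Gamma$ to be an arithmetical class $\Delta_k$, $\Sigma_k$ or $\Pi_k$ with $k\ge1$, the class $\mathbf{Dec}(X)$ of sets computable from $X$, or the class $\mathbf{All}$ of all sets. Thus $\Delta_2=\mathbf{Dec}(K)$ and $\Delta_3=\mathbf{Dec}(K')$.

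**Definition 2** (after [8, 10]) Let $0<m\le n$.

(a) A machine *identifies $L$ in $\mathcal H$* just in case, on each text for $L$, its outputs converge to some $e$ with $H_e=L$.

(b) $\mathbf{Team}^m_n[\Gamma]$ is the collection of indexed families $\mathcal L$ for which there are $\mathcal H\in\Gamma$ and machines $\mathbf M_1,\ldots,\mathbf M_n$ such that every $L\in\mathcal L$ is identified in $\mathcal H$ by at least $m$ of them.

(c) $\Gamma$ is *sufficient for $(m,n)$* just in case $\mathbf{Team}^m_n[\Gamma]=\mathbf{Team}^m_n[\mathbf{All}]$.

Finitely many spaces from $\Gamma$ can be interleaved into one, so the members of a team may use different spaces. In the notation of [10], $\mathbf{Team}^m_n[\Delta_1]$ is $[\mathbf{Team}^m_n\mathbf{TxtEx}]_{\mathbf{Index}}$, and $\mathbf{Team}^m_n[\Sigma_1]$ is $\mathbf{Team}^m_n\mathbf{TxtEx}\cap\mathbf{INDEX}$.

## 3 Previous results and related work

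The closest earlier result is the following.

**Theorem 1** (Jain and Sharma [10, Theorems 13 and 15])

*(a) If $m/n>1/2$, then $\mathbf{Team}^m_n[\Delta_1]=\mathbf{Team}^1_1[\Delta_1]$.*

*(b) If $m/n>2/3$, then $\mathbf{Team}^m_n[\Sigma_1]=\mathbf{Team}^1_1[\Sigma_1]$.*

*(c) $\mathbf{Team}^1_1[\Sigma_1]\subset\mathbf{Team}^2_3[\Sigma_1]$.*

It follows that $\Sigma_1$ spaces are stronger than $\Delta_1$ spaces for ratios in $(1/2,2/3]$. Teams for general classes of r.e. languages are studied in [9]; see also the survey [1].

For a single machine learning an indexed family, the irrelevance of richer spaces is implicit in Angluin's tell-tale theorem [2]. Zeugmann and Lange [16] survey the role of hypothesis spaces in that setting. Hypotheses stronger than ordinary programs were considered by Case, Jain and Sharma [5] and by Carlucci, Case and Jain [4]. They obtain gains for single machines on classes that need not be indexed.

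More recently, Charikar, Pabbaraju and Tewari [6] characterized identification with a list of $k$ guesses by nested tell-tales. Their criterion requires only semantic convergence. Our separations concern computable machines that must converge to one name.

Our proofs borrow several devices. Stabilizing sequences come from Blum and Blum [3] and Fulk [7]. Arranging the members of a team in order of convergence comes from Pitt [13] and Pitt and Smith [14]. Making a diagonal class indexed by marking wrongly guessed languages is taken from [10].

## 4 Results: Arithmetical hypothesis spaces

The first theorem gives the whole picture for each fixed team size and quota.

**Theorem 2** *Let $0<m\le n$, and abbreviate $\mathbf{Team}^m_n[\Gamma]$ to $[\Gamma]$.*

*(a) If $m/n>2/3$, then $[\Delta_1]=[\mathbf{All}]=\mathbf{Team}^1_1[\Delta_1]$.*

*(b) If $4/7<m/n\le2/3$, then*
$$[\Delta_1]=[\Pi_1]\subset[\Sigma_1]\subset[\Delta_2]\subset[\Sigma_2]\subset[\Pi_2]=[\mathbf{All}].$$

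*(c) If $1/2<m/n\le4/7$, then $[\Sigma_2]$ and $[\Pi_2]$ are incomparable, and*
$$[\Delta_1]=[\Pi_1]\subset[\Sigma_1]\subset[\Delta_2]\subset[\Sigma_2],[\Pi_2]\subset[\Delta_3]=[\mathbf{All}].$$

*(d) If $m/n\le1/2$, then $[\Sigma_2]$ and $[\Pi_2]$ are incomparable, and*
$$[\Delta_1]=[\Pi_1]\subset[\Sigma_1]\subset[\Delta_2]\subset[\Sigma_2],[\Pi_2]\subset[\Delta_3]\subset[\Sigma_3]=[\Pi_3]=[\mathbf{All}].$$

In [10], passing from decidable hypotheses to r.e. grammars raised the aggregation ratio from $1/2$ to $2/3$. Part (a) shows that passing to a still larger class of spaces cannot raise it again. Parts (b)–(d) show that r.e. grammars are nevertheless insufficient at every ratio up to $2/3$.

Every $\Sigma_3$ space translates computably into the standard numbering of the $\Sigma_3$ sets. Hence this one numbering is an optimal hypothesis space for all teams and all indexed families.

One might hope to make up for a poorer space by enlarging the team. The next theorem rules this out for one-out-of-two teams.

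**Theorem 3** *Let $(\Gamma,\Gamma')$ be one of*
$$(\Pi_1,\Sigma_1),\quad(\Sigma_1,\Delta_2),\quad(\Sigma_2,\Pi_2),\quad(\Pi_2,\Sigma_2),\quad(\Delta_3,\Sigma_3).$$
*Some indexed family belongs to $\mathbf{Team}^1_2[\Gamma']$ but to no $\mathbf{Team}^1_n[\Gamma]$.*

## 5 Results: Hypothesis spaces decidable in an oracle

A set $X$ has *PA degree over $K'$* just in case every $\{0,1\}$-valued partial $K'$-computable function has a total $\{0,1\}$-valued $X$-computable extension (see [11]). The set $K''$ has this property, while $K'$ does not.

**Theorem 4** *Let $0<m\le n$ and $X\subseteq N$.*

*(a) If $m/n>2/3$, then $\mathbf{Dec}(X)$ is sufficient for $(m,n)$.*

*(b) If $1/2<m/n\le2/3$, then $\mathbf{Dec}(X)$ is sufficient for $(m,n)$ if and only if $X\ge_TK'$.*

*(c) If $m/n\le1/2$, then $\mathbf{Dec}(X)$ is sufficient for $(m,n)$ if and only if $X$ has PA degree over $K'$.*

*In (b) and (c), one indexed family, depending only on $m$ and $n$, witnesses the necessity of the condition for all $X$.*

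For example, some indexed family is learnable by one out of two computable machines, but only in hypothesis spaces whose membership problem is strictly harder than $\emptyset''$. Yet every correct conjecture denotes a member of a uniformly decidable family.

## Appendix

We first prove the simulations. We then describe a common setting for the diagonalizations and use it to prove Theorems 3, 2 and 4.

### Notation

We use Post's theorem and the limit lemma freely [15]. Finite objects are identified with effective codes. A code exceeds every number occurring in the object, and the code of a list exceeds the codes of its proper prefixes. The range of a sequence $\sigma$ is $\mathrm{content}(\sigma)$.

A sequence $\sigma$ is *stabilizing* for $\mathbf M$ on $A$ if $\mathrm{content}(\sigma)\subseteq A$ and $\mathbf M(\tau)=\mathbf M(\sigma)$ for every extension $\tau$ of $\sigma$ with content in $A$. For decidable $A$, this is a $\Pi_1$ condition.

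**Lemma 1** ([3, 7]) *Suppose $\mathbf M$ identifies $L$ in $\mathcal H$. Every sequence with content in $L$ extends to a stabilizing sequence for $\mathbf M$ on $L$. Every stabilizing sequence $\sigma$ for $\mathbf M$ on $L$ satisfies $H_{\mathbf M(\sigma)}=L$.*

The usual proof applies to any $\mathcal H$. If there were no stabilizing extension, one could build a text on which $\mathbf M$ diverges. For the second assertion, extend $\sigma$ to a text.

Given $\mathbf M_1,\ldots,\mathbf M_n$ and $S\subseteq\{1,\ldots,n\}$, call $(\sigma,S)$ *stable on $A$* if $\mathrm{content}(\sigma)\subseteq A$ and $\sigma$ is stabilizing on $A$ for every $\mathbf M_j$ with $j\in S$. Its *conjectures* are the sets $H^j=H_{\mathbf M_j(\sigma)}$ for $j\in S$, counted with multiplicity. We use three consequences repeatedly. Suppose $(\sigma,S)$ is stable on $A$.

- If $\sigma'$ extends $\sigma$ and $\mathrm{content}(\sigma')\subseteq B\subseteq A$, then $(\sigma',S)$ is stable on $B$, with the same conjectures.
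- Any machines that identify $A$ can be added to $S$ after extending $\sigma$.
- If $m$ machines identify $A$, then at least $|S|-(n-m)$ of the conjectures equal $A$.

Let $A_0,A_1,\ldots$ be uniformly decidable. A *rule* is a triple $(D,i,e)$ with $D$ finite. It *applies* to $L$ if $D\subseteq L\subseteq A_i$, and its *output* is $e$.

**Lemma 2** *From an index of a $K$-r.e. set $R$ of rules, one can compute a machine with the following property. On any text for a language $L$ to which some rule of $R$ applies, the machine converges to the output of an applicable rule. The selected rule depends only on $L$. For members $L_k$ of an indexed family, it is a partial $K$-computable function of $k$ and the index of $R$.*

PROOF. Write "$\rho\in R$" as $(\exists w)Q(\rho,w)$ with $Q\in\Pi_1$. On an input $\tau$ of length $t$, use the least $\langle\rho,w\rangle\le t$ such that $\rho$ applies to $\mathrm{content}(\tau)$ and $Q(\rho,w)$ has not been refuted in $t$ steps. Output 0 if there is none.

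A pair for which $Q$ holds and $\rho$ applies to $L$ passes this test from some point on. Every other pair fails it from some point on. So the machine settles on the least pair of the first kind. For $L=L_k$, that pair can be found with oracle $K$. □

Such machines can be composed: a machine may converge to a parameter, and run a second machine determined by its current guess at that parameter.

### The simulations

**Proposition 1** *Let $0<m\le n$.*

*(a) $\mathbf{Team}^m_n[\Pi_1]=\mathbf{Team}^m_n[\Delta_1]$.*

*(b) $\Sigma_3$ and $\Pi_3$ are sufficient, and so is $\mathbf{Dec}(X)$ if $X$ has PA degree over $K'$.*

*(c) If $m/n>1/2$, then $\Delta_3$ is sufficient.*

*(d) If $m/n>2/3$, then $\mathbf{Team}^m_n[\mathbf{All}]=\mathbf{Team}^1_1[\Delta_1]$.*

*(e) If $4/7<m/n\le2/3$, then $\Pi_2$ is sufficient.*

PROOF. Fix an indexed family $\mathcal L=\{L_0,L_1,\ldots\}$ and an $m$-out-of-$n$ team $\mathbf M_1,\ldots,\mathbf M_n$ for it in a space $\mathcal H$.

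**Part (a).** Let $\mathcal H\in\Pi_1$. Replace $\mathbf M_j$ by the machine of Lemma 2 for the rules $(\mathrm{content}(\sigma),i,i)$ such that $\sigma$ is stabilizing for $\mathbf M_j$ on $L_i$ and $L_i\subseteq H_{\mathbf M_j(\sigma)}$. These conditions are $\Pi_1$.

Suppose $\mathbf M_j$ identifies $L\in\mathcal L$. Some rule with $L_i=L$ applies. For any applicable rule, $\sigma$ is stabilizing on $L$, so $L\subseteq L_i\subseteq H_{\mathbf M_j(\sigma)}=L$. The new machine therefore identifies $L$ in the space $(L_i)$.

**Part (b).** From now on $\mathcal H$ is arbitrary. We extract a forest from the behavior of the machines and give its nodes new meanings.

A *certificate* is a triple $(j,\sigma,i)$ such that $\sigma$ is stabilizing for $\mathbf M_j$ on $L_i$. It *fits* $L$ if $\mathrm{content}(\sigma)\subseteq L\subseteq L_i$. For $L\in\mathcal L$, use Lemma 2 to select fitting certificates $c_1(L),c_2(L),\ldots$ in succession, each involving a machine not used before. Continue as long as possible, and let $d(L)\le n$ be the number selected. For $k\le d(L)$, put
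$$v_k(L)=(c_1(L),\ldots,c_k(L)).$$
When defined, $v_k(L)$ can be found in the limit from any text for $L$. Moreover, $v_k(L_i)$ is partial $K$-computable, so $d(L_i)$ is $K'$-computable.

Say that $L$ *owns* position $k$ if $c_k(L)=(j,\sigma,i)$ and $H_{\mathbf M_j(\sigma)}=L$. Every machine that identifies $L$ occurs in a selected certificate. By Lemma 1, $L$ therefore owns at least $m$ positions. In particular $d(L)\ge m$, and for $k\le d(L)$,
$$L\text{ owns at least }k-(n-m)\text{ of the first }k\text{ positions.}\tag{1}$$
Distinct languages with the same $v_k$ own disjoint sets of positions among the first $k$.

The *path* of $L$ consists of the *nodes*
$$w_k(L)=\bigl(k,\,v_{\max(k,m)}(L)\bigr),\qquad 1\le k\le d(L).$$
Each node determines its predecessors, so the nodes form a forest. Transferring ownership from positions to nodes, each language owns at least $m$ nodes on its path, and no node has two owners.

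Ownership may be highly noneffective, so we replace it by a greedy assignment. Using oracle $K'$, go through $i=0,1,\ldots$, skipping repeated languages. Assign $i$ to the $m$ deepest unassigned nodes on the path of $L_i$.

**Claim 1** *There are always enough unassigned nodes.*

PROOF. Suppose the procedure first fails at $L$. Let $U$ be the finite set of nodes $w$ such that $w$ and each of its ancestors is either already assigned or on the path of $L$. The path of $L$ lies in $U$.

Suppose an earlier language $L'$ was assigned a node $w\in U$. At the end of its turn, every node deeper than $w$ on its path was assigned. Hence its entire path lies in $U$.

Let $s$ be the number of earlier languages assigned nodes in $U$. Then $|U|\le sm+m-1$. But $U$ contains the paths of $s+1$ distinct languages, which together own at least $(s+1)m$ nodes. This is a contradiction. □

We obtain a partial $K'$-computable map $\alpha$ from nodes to indices. Let the $k$-th member of a new team converge to $w_k(L)$ whenever that node is defined. This team succeeds in every space $(G_w)$ such that $G_w=L_{\alpha(w)}$ on the domain of $\alpha$.

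Taking $G_w=\emptyset$ off the domain gives a $\Sigma_3$ space. Taking $G_w=N$ there gives a $\Pi_3$ space. An oracle of PA degree over $K'$ computes a total extension of the partial predicate "$x\in L_{\alpha(w)}$", which also gives a suitable space.

**Parts (c) and (d).** Put $q=2m-n>0$ and $b=\lfloor m/q\rfloor$. A *fiber* is the set of languages in $\mathcal L$ with a given value of $v_m$. By (1), a fiber has at most $b$ members.

Oracle $K'$ can list a fiber completely, by repeatedly asking whether it has a member different from those already found. Each node determines the fiber of any language to which it could be assigned. So the domain of $\alpha$ is $K'$-decidable, which proves (c).

Let $\mathbf Q$ find $v_m(L)$ and then use the rules $(\emptyset,i,i)$ with $v_m(L_i)=v_m(L)$. It converges to an index $i$ such that $L_i$ contains $L$ and lies in the fiber of $L$. If $m/n>2/3$, then $b=1$, so $\mathbf Q$ identifies $\mathcal L$. The other inclusion in (d) follows by copying a single machine.

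**Part (e).** Now $m<4q$ and $m+q\le n$.

**Claim 2** *Some machine $\mathbf P$ identifies, in the space $(L_i)$, every member of $\mathcal L$ that is not alone in its fiber.*

PROOF. Such a language $L$ owns at least $m$ positions, while another member of its fiber owns at least $q$ of the first $m$. Hence $v_{m+q}(L)$ is defined.

A fiber cannot contain three distinct languages of which two have the same $v_{m+q}$. By (1), those two would each own $2q$ of the first $m+q$ positions, and the third would own $q$ of the first $m$. This would give $5q\le m+q$.

Machine $\mathbf P$ finds $v_{m+q}(L)$. It then uses the rules $(D,i,i)$ such that $v_{m+q}(L_i)=v_{m+q}(L)$ and some $L_k$ in the same fiber fails to satisfy $D\subseteq L_k\subseteq L_i$. These rules are $K$-r.e., uniformly in $v_{m+q}(L)$.

Some rule applies to $L$. Take $L_i=L$ and another member $L_k$ of the fiber. Let $D$ consist of one element of $L-L_k$ if there is one, and let $D$ be empty otherwise.

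For any applicable rule, the witness $L_k$ differs from both $L$ and $L_i$. The observation about three languages then forces $L=L_i$. □

Given $i$, use oracle $K$ to enumerate without repetition the proper subsets of $L_i$ in its fiber. For $1\le s<b$, let $G_{i,s}$ be the $s$-th language enumerated if it exists, and $L_i$ otherwise. This space is $\Pi_2$: a number is missing from $G_{i,s}$ exactly when it is missing from $L_i$, or the $s$-th language appears and omits it.

The new team has $n-m$ copies of $\mathbf P$. Its other $m$ members follow the output $i$ of $\mathbf Q$. For each $s$, exactly $q$ of them conjecture $G_{i,s}$. The remaining $m-(b-1)q\ge q$ conjecture $L_i$.

If $L$ is alone in its fiber, all these $m$ members succeed. Otherwise at least $q$ of them succeed, as do the copies of $\mathbf P$, and $q+(n-m)=m$. ∎

### A setting for the diagonalizations

**Opponents.** There is an effective list of total machines containing, for each machine, one with the same limiting behavior on every text. It is obtained by slowing machines down [12]. An *opponent* is a finite tuple from this list. Where a construction examines conjectures, the opponent also includes an index for a hypothesis space of the relevant kind.

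**Columns.** Each opponent is allotted one or more *columns* $\{\langle0,z,x\rangle\mid x\in N\}$. Within a column, we write $x$ for $\langle0,z,x\rangle$ and view all conjectures through this coding. A process with oracle $K$, uniform in the opponent, runs in steps and *admits* cofinite subsets $N-E$ of the columns. A number is *fresh* if it exceeds the current step and all numbers mentioned so far.

**The indexed family.** Write "$N-E$ is admitted in column $z$" as $(\exists w)(\forall t)R(z,E,w,t)$ with $R$ decidable. For $i=\langle z,E,w\rangle$, put
$$L_i=\{\langle0,z,x\rangle\mid x\notin E\}\cup\{\langle1,i,t\rangle\mid\neg R(z,E,w,t)\}.$$
These languages form an indexed family. Those without a marker $\langle1,i,t\rangle$ are exactly the admitted sets. Every machine we build conjectures $L_i$ once it sees such a marker. Thus only the admitted sets need attention.

**Our teams.** We use two kinds of members.

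- A *rule member* applies Lemma 2 to rules issued by the process. We write $(D,B)$ for the rule that conjectures $B$ when $D\subseteq L\subseteq B$. These conjectures lie in a $\Delta_1$ space.
- A *fixed member* emits one name throughout each column. The process maintains a current *value* for this name, initially $N$. The name denotes its last value, or $\emptyset$ if there is none.

When each value changes only finitely often, the following observations bound the complexity of the names.

**(P)** If values only shrink, the space is $\Pi_2$. Indeed, $x$ is missing from the last value exactly when it is missing at some step.

**(S)** If every number removed at step $t$ exceeds $t$, the space is $\Sigma_2$. Indeed, $x$ is in the last value exactly when it is in the value at some step $t\ge x$.

**Chases.** Call a column a *chase* if it admits a finite or infinite sequence $B_0,B_1,\ldots$ and, on admitting $B_{s+1}$, designates a number $x_s\in B_s$ that belongs to no later set.

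The rule $(\{x_s\},B_s)$ then applies to no later set. It applies to no earlier set $B_r$ either, since $x_r\in B_r-B_s$. So one rule member identifies every admitted set except the last. A fixed member, whose value is the latest admitted set, identifies the last one if it exists. Hence a family built from chases is learned by a one-out-of-two team.

### Proof of Theorem 3

Let $n$ be the size of the opponent under consideration.

**The first three pairs.** Give each opponent one column. Maintain the latest admitted set $B$ and a pair $(\sigma,S)$ stable on $B$. Initially $B=N$, and $\sigma$ and $S$ are empty.

In a *round*, search for $j\notin S$, an extension $\sigma'$ of $\sigma$ that is stabilizing for $\mathbf M_j$ on $B$, and a number
$$x\in\bigl(B\cap H_{\mathbf M_j(\sigma')}\bigr)-\mathrm{content}(\sigma').$$
On finding them, admit $B-\{x\}$, pass to $(\sigma',S\cup\{j\})$, and begin another round.

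This is a chase with at most $n$ successful rounds. Each search described below succeeds whenever some machine outside $S$ identifies $B$. So no machine outside the final $S$ identifies the last set. Neither does a machine in $S$, because its conjecture contains a removed number.

*Against $\Sigma_2$.* The search condition is $K$-r.e., so we search exhaustively. Our space is $\Pi_2$ by (P).

*Against $\Sigma_1$.* The condition is $K$-decidable. At step $t$, test $x=t+1$ with all $j$ and all $\sigma'$ of code at most $t$. If some $\mathbf M_j$ outside $S$ identifies the cofinite set $B$, the test eventually succeeds. Our space is $\Delta_2$ by (P) and (S).

*Against $\Pi_1$.* For $c=\langle j,\sigma'\rangle$, let $Q(c)$ say that $j$ and $\sigma'$ are as required and that $B\subseteq H_{\mathbf M_j(\sigma')}$. This is a $\Pi_1$ condition. Find the least $c$ satisfying it, and the least $t$ such that $Q(c')$ is refuted within $t$ steps for every $c'<c$. Let $x$ be the code of the list of all pairs $(c,t)$ obtained so far, including this one. Our coding conventions make $x$ a valid choice.

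A number is removed exactly when it codes a nonempty list in which each entry is correct for the state determined by the preceding entries. Checking this involves decidable conditions and finitely many instances of $Q$. The removed numbers therefore form a $\Pi_1$ set, uniformly in the column, and our space is $\Sigma_1$.

**The pair $(\Pi_2,\Sigma_2)$.** Maintain a sequence $\sigma$, a finite set $E$, and a stack $(j_1,y_1),\ldots,(j_k,y_k)$ involving distinct machines. Each entry is *open* or *closed*. Put
$$A_i=N-E-\{y_h\mid h\le i\text{ and entry }h\text{ is open}\}\qquad(0\le i\le k).$$
Initially $\sigma$, $E$ and the stack are empty, and $N$ is admitted. Search in parallel for an opportunity to make either of two moves. Both conditions are $K$-r.e.

1. Some extension $\sigma'$ of $\sigma$ is stabilizing on $A_k$ for a machine $\mathbf M_j$ not on the stack. Replace $\sigma$ by $\sigma'$, and push an open entry $(j,y)$ with $y$ fresh.
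2. Some open entry $i$ has $y_i\notin H_{\mathbf M_{j_i}(\sigma)}$. Delete all later entries and close entry $i$.

After either move, add a further fresh number to $E$ and admit the new $A_k$. This is a chase.

Both moves preserve two facts: $\mathrm{content}(\sigma)\subseteq A_k$, and $\sigma$ is stabilizing for $\mathbf M_{j_i}$ on $A_{i-1}$. In particular, the conjecture of a machine does not change while its entry remains on the stack.

Represent the stack by a word of length $n$, writing 1 for open, 2 for closed, and 0 for unused places. Every move increases this word lexicographically. So there is a last set $A_k$, and our space is $\Sigma_2$ by (S).

A machine off the final stack fails on $A_k$, since Move 1 is unavailable. For an open entry, $y_i$ is in the machine's conjecture but not in $A_k$. For a closed entry, $y_i$ is in $A_k$ but not in the conjecture. Thus every machine fails.

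**The pair $(\Delta_3,\Sigma_3)$.** This construction does not examine the opponent's space, and we shall reuse it for Theorem 4. Give each opponent columns named $(z,0)$ and $(z,1)$, for $z\in N$, and run them in parallel.

Each column maintains a cofinite set $A$, a *state* $s=(\sigma,S)$ stable on $A$, and a number $p$ called its *message*. Initially $A=N$, and $\sigma$ and $S$ are empty. Put $y(s,p)=2\langle s,p\rangle$. To *renew* means to remove a fresh odd number from $A$ and then admit $A-\{y(s,p)\}$. A column acts as follows.

1. On adopting a state, including the initial one, it renews $n+1$ times in succession.
2. Whenever its message changes, it renews once.
3. Meanwhile, it searches for $j\notin S$ and an extension $\sigma'$ of $\sigma$ that is stabilizing for $\mathbf M_j$ on the latest admitted set $B$. On finding them, it sets $A=B$ and adopts $(\sigma',S\cup\{j\})$.

The message of column $(z,0)$ is the pair of current states of columns $(z+1,0)$ and $(z,1)$. The message of column $(z,1)$ follows a $K$-computable approximation that converges to $\varphi^{K'}_z(z)$ whenever this value is defined.

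Every column is a chase. By Proposition 1(b), the resulting family $\mathcal L^*$ lies in $\mathbf{Team}^1_2[\Sigma_3]$. Each state changes at most $n$ times, so every column has a final state and the messages of the columns $(z,0)$ converge.

**Claim 3** *Suppose the opponent is an $m$-out-of-$n$ team for $\mathcal L^*$ in some space. Let $s=(\sigma,S)$ be the final state of one of its columns.*

*(a) $|S|\le n-m$.*

*(b) If the column's message converges to $p$, then at least $m$ conjectures of $s$ omit $y(s,p)$ and contain $y(s,p')$ for every $p'\ne p$.*

PROOF. The state $s$ is stable on the $n+1$ distinct sets admitted when it was adopted. One of them differs from all its conjectures, and must be identified by $m$ machines outside $S$. This proves (a).

In (b), there is a last admitted set $B=A-\{y(s,p)\}$. The search on $B$ never succeeds, so no machine outside $S$ identifies $B$. Hence at least $m$ conjectures equal $B$. Any even number missing from $A$ has the form $y(s',p')$ for an earlier state $s'\ne s$, and (b) follows. □

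Suppose a one-out-of-$n$ opponent learns $\mathcal L^*$ in a $\Delta_3$ space. With oracle $K'$, compute the final state $s$ of column $(z,1)$. Say that a conjecture of $s$ *names* the least $p\le n$ for which it omits $y(s,p)$, if there is one. Let $g(z)$ be the least number in $\{0,\ldots,n\}$ that no conjecture names.

Then $g$ is total and $K'$-computable, say $g=\varphi^{K'}_z$. For this $z$, the message converges to $g(z)$. By Claim 3(b), some conjecture names $g(z)$, a contradiction. ∎

### Proof of Theorem 2

We need two further separations for majority teams.

**Claim 4** *Let $(\Gamma,\Gamma')$ be one of $(\Pi_1,\Sigma_1)$, $(\Sigma_1,\Delta_2)$, $(\Sigma_2,\Pi_2)$ and $(\Delta_2,\Sigma_2)$. Some family in $\mathbf{Team}^2_3[\Gamma']$ belongs to no $\mathbf{Team}^m_n[\Gamma]$ with $m/n>1/2$.*

PROOF. Our team has a member that always conjectures the full column $N$, a further fixed member, and a rule member. Admit $N$.

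For the first three pairs, run just one round of the first construction in the proof of Theorem 3. Replace the single machine $j$ by a set $S$ of $\lfloor n/2\rfloor+1$ machines, and impose each condition on all $j\in S$. The three searches and their complexity bounds carry over unchanged.

If the search never succeeds, no majority of the opponent identifies $N$, while our first two members do. If it produces $x$, admit $N-\{x\}$, make it the fixed member's value, and issue $(\{x\},N)$ and $(\emptyset,N-\{x\})$. Two of our members identify each admitted set. All machines in $S$ fail on $N-\{x\}$.

For $(\Delta_2,\Sigma_2)$, the opponent's space is given by a possibly partial $K$-computable characteristic function. Search for a pair $(\sigma,S)$ stable on $N$ with $|S|=\lfloor n/2\rfloor+1$. If none exists, conclude as before. If one is found at step $t$, choose a set $F$ of $n+1$ fresh numbers, issue $(F,N)$, and change the fixed member's value to $\{0,\ldots,t\}$.

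Now wait until membership of every element of $F$ in every conjecture has been computed. If the wait is infinite, the opponent's function is not total, and our first and third members identify $N$. Otherwise choose $x\in F$ such that $H^j\cap F\ne F-\{x\}$ for all $j\in S$. Admit $N-\{x\}$, make it the fixed member's value, and issue $(\emptyset,N-\{x\})$. Our team succeeds, and all machines in $S$ fail on this set. Our space is $\Sigma_2$ by (S). □

**Claim 5** *If $1/2<m/n\le4/7$, then $\mathbf{Team}^m_n[\Sigma_2]\not\subseteq\mathbf{Team}^m_n[\Pi_2]$.*

PROOF. Put $q=2m-n\ge1$ and $b=\lfloor m/q\rfloor\ge4$, so that $n-m=m-q$. Our team has $m$ fixed members, $q$ *early* rule members, and $m-2q$ *late* rule members.

Admit $N$, and search for a pair $(\sigma,S)$ stable on $N$ with $|S|=m$. If there is none, the opponent fails on $N$ and our fixed members succeed. Otherwise choose fresh numbers forming a set $F=\{y,d_1,\ldots,d_{b-2}\}$, and admit $B=N-F$.

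Give $(F,N)$ to all rule members and $(\emptyset,B)$ to the early ones. Change the value of $m-q$ fixed members to $B$. At this point $m$ of our members identify each of $N$ and $B$. Search for either of the following $K$-r.e. events.

1. At least $2q$ conjectures of $(\sigma,S)$ omit $y$.
2. Some pair $(\sigma',S')$ with $|S'|=2m-2q+1$ is stable on $B$.

If $m$ opposing machines identify $B$, one of these events occurs. For either $2q$ of them lie in $S$, or $m-2q+1$ of them lie outside $S$ and can be added to it. Act on the first event found, and then stop.

*Event 1.* Admit $C_i=B\cup\{y,d_i\}$ for $1\le i\le b-2$. Give all rule members the rules $(\emptyset,B)$ and $(\{d_i\},C_i)$. Move $q$ fixed members from $B$ to each $C_i$, leaving $m-(b-1)q\ge q$ on $B$. Since $b-2\ge2$, each rule applies to just one admitted set. So each admitted set is identified by at least $q$ fixed members and by all $m-q$ rule members.

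The pair $(\sigma,S)$ is stable on the $b-1$ distinct sets $N,C_1,\ldots,C_{b-2}$, all of which contain $y$. A successful opponent needs $q$ of its conjectures for each. Counting also the $2q$ conjectures that omit $y$ gives $(b+1)q\le m$, which is false.

*Event 2.* Admit $C=B-\{c\}$ with $c$ fresh. Give $(\{c\},B)$ and $(\emptyset,C)$ to the late members, and move $2q$ fixed members from $B$ to $C$. Nothing changes on $N$. The set $B$ is identified by $m-3q\ge q$ fixed members and all rule members. The set $C$ is identified by $2q$ fixed members and the $m-2q$ late members.

The pair $(\sigma',S')$ is stable on both $B$ and $C$. A successful opponent needs $|S'|-(n-m)=m-q+1$ of its conjectures for each. But $2(m-q+1)>|S'|$.

Thus the opponent fails in every case. Only fresh numbers are removed from values, so our space is $\Sigma_2$ by (S). □

We can now assemble the theorem. Proposition 1 supplies all the equalities.

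If $m/n\le2/3$, a two-out-of-three team yields an $m$-out-of-$n$ team. Take $\lceil m/2\rceil$, $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$ copies of its members, and fill any remaining places arbitrarily. Claim 4 therefore gives all strict inclusions in (b).

In (c), Claim 4 gives the first two strict inclusions, and Claims 4 and 5 give the incomparability. The latter implies that both $[\Sigma_2]$ and $[\Pi_2]$ lie strictly between $[\Delta_2]$ and $[\Delta_3]$.

Finally, if $m/n\le1/2$, then
$$\mathbf{Team}^1_2[\Gamma]\subseteq\mathbf{Team}^m_n[\Gamma]\subseteq\mathbf{Team}^1_n[\Gamma].$$
Theorem 3 now gives the separations in (d) in the same way. ∎

### Proof of Theorem 4

Part (a) and the "if" directions follow from Proposition 1. For the converses, we must read information from an opponent's conjectures using $X$ alone. The obstacle is that $X$ is not known to be able to find stabilizing sequences. We overcome it by making the conjectures in one column disclose stable pairs for other columns.

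**Part (b).** Put $q=2m-n\ge1$ and $b=\lfloor m/q\rfloor\ge2$. Give each opponent infinitely many columns, run in parallel, and admit $N$ in each.

A *state* is a triple $s=(a,\sigma,S)$ such that $(\sigma,S)$ is stable on $N$ in column $a$. Its *level* is $|S|$. Each column first searches for a state of level $m$ and adopts it. Until it is frozen, it keeps searching for a state of the next level, which then replaces the current one.

Let $s_{k,0},s_{k,1},\ldots$ list the states of level $k$ adopted in this opponent's columns, in order of adoption. A column whose current state is $s=s_{k,u}$ is *frozen with message $p$* as soon as one of the following holds.

- The number $u$ is even, and $s_{k,u+1}$ and $s_{k,u+2}$ have appeared. Then $p=\langle s_{k,u+1},s_{k,u+2}\rangle$.
- We have $u=2z+1$, and $z$ has appeared in the $K$-computable enumeration of $K'$. Then $p=0$.

On freezing, put $Y=\{\langle s,p,i\rangle\mid1\le i<b\}$ and admit $N-\{y\}$ for each $y\in Y$.

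Our team has $m$ fixed members and $n-m$ rule members. In a column that never freezes, the fixed members identify $N$. On freezing, move $q$ fixed members to each new set, leaving at least $q$ on $N$. Give all rule members $(Y,N)$ and the rules $(\emptyset,N-\{y\})$ for $y\in Y$. Each admitted set is then identified by at least $q+n-m=m$ members. So the family lies in $\mathbf{Team}^m_n[\mathbf{All}]$.

Suppose an $m$-out-of-$n$ opponent learns it in an $X$-decidable space. Each of its columns adopts a state of level $m$. Let $k\le n$ be the largest level at which infinitely many states are adopted. Then there is an even $u_0$ such that no $s_{k,u}$ with $u\ge u_0$ is ever replaced.

Let $u\ge u_0$ be even. The column of $s_{k,u}$ eventually freezes. Its pair is stable on all $b$ admitted sets, so each of them equals at least $k-(n-m)=q+(k-m)$ conjectures. The number of conjectures equal to none of them is at most
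$$k-b(q+k-m)=(m-bq)-(b-1)(k-m)<q.$$
Hence the numbers omitted by at least $q$ conjectures are exactly the members of $Y$. Given $s_{k,u}$, oracle $X$ can search for such a number and read $s_{k,u+1}$ and $s_{k,u+2}$ from it. Starting from the single constant $s_{k,u_0}$, it thus computes every $s_{k,u}$ with $u\ge u_0$.

Now let $2z+1>u_0$, $s=s_{k,2z+1}$ and $y=\langle s,0,1\rangle$.

- If $z\in K'$, then $N-\{y\}$ is admitted. So at most $n-m<m$ conjectures of $s$ contain $y$.
- If $z\notin K'$, then the column never freezes and never finds a higher state. So no machine outside $S$ identifies $N$, and at least $m$ conjectures contain $y$.

Oracle $X$ distinguishes these cases. Therefore $K'\le_TX$.

**Part (c).** First suppose $2m\le n<3m$. The family $\mathcal L^*$ from the proof of Theorem 3 lies in $\mathbf{Team}^m_n[\mathbf{All}]$. Suppose an $m$-out-of-$n$ opponent learns it in an $X$-decidable space.

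By Claim 3(a), every final state $s$ has fewer than $2m$ conjectures. If the column's message converges to $p$, then by Claim 3(b), $p$ is the unique number for which a majority of those conjectures omit $y(s,p)$.

Thus, from the final state of column $(z,0)$, oracle $X$ computes the final states of columns $(z+1,0)$ and $(z,1)$. Starting from the final state of $(0,0)$, it computes all final states.

Let $s$ be the final state of column $(z,1)$. Put $g(z)=1$ if a majority of its conjectures omit $y(s,1)$, and $g(z)=0$ otherwise. Then $g$ is total and $X$-computable, and it agrees with $\varphi^{K'}_z(z)$ whenever that value is 0 or 1. By the $s$-$m$-$n$ theorem, $X$ has PA degree over $K'$.

It remains to pass from $(m,n)$ to $(m,n+m)$. For a set $L$, put
$$L^{(k)}=\{x\mid x<k\}\cup\{k+1+x\mid x\in L\}.$$
For an indexed family $\mathcal L$, let $\mathcal L^+=\{N\}\cup\{L^{(k)}\mid L\in\mathcal L,\ k\in N\}$. This is again an indexed family.

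If $\mathcal L\in\mathbf{Team}^m_n[\mathbf{All}]$, then $\mathcal L^+\in\mathbf{Team}^m_{n+m}[\mathbf{All}]$. Let $m$ members conjecture $N$. The others find in the limit the least number $k$ absent from the text, run the old team on the shifted data, and replace each conjecture $H_e$ by $H_e^{(k)}$.

Conversely, suppose $\mathcal L^+\in\mathbf{Team}^m_{n+m}[\mathbf{Dec}(X)]$. Choose $m$ members that identify $N$, a common stabilizing sequence for them on $N$, and a number $k$ above its content. These members fail on every $L^{(k)}$. The other $n$ members therefore form an $m$-out-of-$n$ team for $\{L^{(k)}\mid L\in\mathcal L\}$. Translating their inputs and conjectures shows that $\mathcal L\in\mathbf{Team}^m_n[\mathbf{Dec}(X)]$.

So if $\mathcal L$ is a witness for $(m,n)$, then $\mathcal L^+$ is one for $(m,n+m)$. Induction covers every $n\ge2m$. ∎
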